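# Solvability of nonlinear variational inequalities under partial homogeneity: a visibility criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset R^n$ be an unbounded closed convex set, and let $V$ be the part of $K$ visible from the origin. Let $G$ be a continuous, positively homogeneous map of positive degree whose complementarity problem on the recession cone of $K$ has only the zero solution, with nonzero index. The existence theorems of Zhao and of Gowda and Sossa require the map $f$ of the variational inequality to be asymptotic to $G$ on all of $K$. We require this only on a closed subset $E$. At distant points of $K\setminus E$ we assume just $x^TG(x)>0$ and $x^Tf(x)\ge0$. We prove that every such continuous $f$ gives a solvable problem if $V\setminus E$ contains no path to infinity. This condition is also necessary when $G$ is strictly copositive on the recession cone or $K$ spans at least three dimensions. The case $E=\emptyset$ answers a question of Zhao by determining exactly the sets for which his hypothesis $0\in K$ can be dropped.

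*Keywords:* Variational inequality; Weakly homogeneous map; Recession cone; Visible set; Fixed point index

## 1. Introduction

Let $K\subset R^n$ be closed, convex and unbounded, and let $f:K\to R^n$ be continuous. The problem VI$(K,f)$ asks for a point $x$ with

$$x\in K,\qquad f(x)^T(y-x)\ge0\quad\text{for all }y\in K.$$

Its solution set is written SOL$(K,f)$. Over a cone, such as the recession cone $0^+K$, this is a complementarity problem. A map $G$ is *strictly copositive* on $0^+K$ if $u^TG(u)>0$ for every nonzero $u\in0^+K$. A statement holds *for large* $x\in A$ if it holds on $A$ outside some bounded set.

Existence theorems based on homogeneity go back to Karamardian [8] and Moré [12]. The main theorem of Zhao [15, Theorem 2.2] amounts to the following (see Remark 2.1): VI$(K,f)$ is solvable if $G=f-f(0)$ is positively homogeneous on the cone Cone$(K)$ generated by $K$ and strictly copositive on $0^+K$. When $0\in K$, Zhao [15, Theorem 2.3] replaced homogeneity by the one-sided condition

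$$x^TG(\lambda x)\ge c(\lambda)\,x^TG(x)\quad\text{for }x\in\mathrm{Cone}(K),\ \lambda\ge\lambda_0,\tag{1}$$

where $c(\lambda)\to\infty$ as $\lambda\to\infty$. He asked whether the hypothesis $0\in K$ is needed.

Gowda and Sossa [4], extending [3], proved a considerably more general result. Suppose that $f-G=o(\|x\|^\gamma)$, where $G$ is continuous and positively homogeneous of degree $\gamma>0$. Then SOL$(K,f)$ is nonempty and compact provided that

$$\mathrm{SOL}(0^+K,G)=\{0\},\qquad \mathrm{ind}(0^+K,G)\ne0.\tag{2}$$

The index is recalled in Section 2. Hieu [6] and Ma, Zheng and Huang [11] obtained copositivity theorems that allow nonzero solutions of the recession problem. All these later results prescribe the asymptotic behavior of the whole vector $f(x)$ throughout $K$. The standard coercivity theorem [2, Proposition 2.2.3] needs only $(x-\hat x)^Tf(x)\ge0$ for large $x\in K$, but its reference point $\hat x$ must belong to $K$.

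Our aim is to find out on which part of $K$ homogeneity is needed. Theorem 2.2 imposes it on a closed subset $E$ and uses only radial sign conditions elsewhere. Solvability follows if no path runs to infinity in the visible part of $K$ while avoiding $E$. The converse holds if $G$ is strictly copositive on $0^+K$ or $\dim\operatorname{span}K\ge3$, and an example shows that it can fail otherwise.

The choice $E=K$ gives the theorems of Zhao and of Gowda and Sossa stated above. The choice $E=\emptyset$ settles Zhao's question, to which we know of no earlier answer. Section 3 shows that, for semialgebraic $K$, the criterion for $E=\emptyset$ is exact even among polynomial maps. It also exhibits a set on which existence is guaranteed although compactness is not.

We use the continuation principle of Leray and Schauder [10], Klee's idea of shifting along a closed ray [9], and the classical devices of cancelling zeros of a vector field by Hopf's theorem and pushing them to infinity. For visible sets in convex analysis, see [13].

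## 2. A solvability criterion for VI$(K,f)$

Write $\Pi_K$ for the projection onto $K$, $\mathcal N_K(x)$ for the normal cone, and $\operatorname{ri}K$ for the relative interior.

**Definition 2.1.** The *visible part* of $K$ is

$$V=\{x\in K:\ tx\notin K\text{ for all }t\in[0,1)\}.$$

An *escape path* in a set $A$ is a continuous map $p:[0,\infty)\to A$ with $\|p(t)\|\to\infty$.

The set $V$ is empty exactly when $0\in K$. The image of an escape path is closed, connected and unbounded. For $x\in K$, the definition gives

$$-w\in\mathcal N_K(x),\ \ x^Tw>0\ \Longrightarrow\ x\in V,\tag{3}$$

$$y\in V,\ \ y\in[1,\infty)x\ \Longrightarrow\ y=x.\tag{4}$$

When $0\notin K$ we use the following notation. Put $L=\operatorname{span}K$ and $a=\Pi_K(0)$, so that $a^Tx\ge\|a\|^2>0$ on $K$. For nonzero $x\in\mathrm{Cone}(K)$ let

$$\rho(x)=\max\{s>0:x\in sK\},\qquad \varphi(x)=x/\rho(x),\qquad \pi(x)=x/(a^Tx).$$

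Thus $\varphi(x)$ is the unique point of $V$ on the ray through $x$. The set $C=\{\lambda x:\lambda>0,\ x\in\operatorname{ri}K\}$ is the relative interior of Cone$(K)$ [14, Section 6], so it is convex and open in $L$. Its section $D=\pi(C)$ is an open convex subset of an affine space of dimension $\dim L-1$.

**Lemma 2.1.** *Let $0\notin K$, and let $E\subset K$ be closed.*

(a) *The map $\varphi$ is continuous on $C$, and it maps $D$ homeomorphically onto $V\cap C$ with inverse $\pi$. Its restriction to $K$ is continuous at every point of $V$.*

(b) *Suppose that $X\subset K$ is closed, connected and unbounded, and that all large points of $X$ lie in $V\setminus E$. Then $(V\cap C)\setminus E$ contains an escape path.*

**Proof.** (a) Since $sK+s'K=(s+s')K$, the positively homogeneous function $\rho$ is concave. Hence it is continuous on $C$, and the first assertion follows. Now let $x^k\in K$ tend to $x\in V$, and write $\varphi(x^k)=t_kx^k$ with $t_k\in(0,1]$. Any cluster value $t$ of $\{t_k\}$ satisfies $tx\in K$, so $t=1$.

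(b) Around each $x\in X$ take an open ball $B_x$ of radius at most 1. If $x\in V\setminus E$, use (a) to make it so small that $\varphi(B_x\cap K)$ misses $E$ and lies within distance 1 of $x$. Cover each compact set $X\cap\{k\le\|x\|\le k+1\}$ by finitely many of the balls centered in it.

Call two selected balls adjacent if they share a point of $K$. This graph is infinite and locally finite, and it is connected because $X$ is. By König's lemma it contains an infinite chain of distinct balls $B_{x^1},B_{x^2},\dots$. Then $\|x^j\|\to\infty$, so we may assume that every $x^j$ lies in $V\setminus E$.

Choose $z^j\in B_{x^j}\cap B_{x^{j+1}}\cap\operatorname{ri}K$. The segment $[z^{j-1},z^j]$ lies in $B_{x^j}\cap\operatorname{ri}K$. Therefore $\varphi$ maps the polygonal line through $z^1,z^2,\dots$ to the required path. □

If a continuous map $y:K\to K$ has a bounded fixed point set, let $i(y)$ be its fixed point index. This is the Brouwer degree of $I-y\circ\Pi_K$ on a large ball. We use its additivity, homotopy and commutativity properties [5]. Commutativity says that compositions $\alpha\circ\beta$ and $\beta\circ\alpha$ have equal indices at corresponding isolated fixed points.

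If SOL$(K,g)$ is bounded, ind$(K,g)$ denotes the index of $x\mapsto\Pi_K(x-g(x))$. When $g$ is defined on $R^n$, a linear homotopy shows that this is also the degree of $x-\Pi_K(x-g(x))$ on a large ball. In particular, ind$(K,I)=1$.

In the following alternative, escape paths take the place of the exceptional families used in [15].

**Theorem 2.1.** *Let $f,g:K\to R^n$ be continuous, with* SOL$(K,g)$ *bounded and* ind$(K,g)\ne0$. *Let $E\subset K$ be closed. Suppose that all large points of*

$$\bigcup_{0\le t<1}\mathrm{SOL}(K,(1-t)g+tf)$$

*lie in $V\setminus E$. Then* VI$(K,f)$ *has a solution or $V\setminus E$ contains an escape path.*

**Proof.** Suppose that VI$(K,f)$ has no solution. The closed set

$$Z=\{(x,t)\in K\times[0,1]:x\in\mathrm{SOL}(K,(1-t)g+tf)\}$$

then has no point with $t=1$.

Assume that all components of $Z$ meeting $\{t=0\}$ are compact. A compact component of a locally compact Hausdorff space has a compact open neighborhood. Finitely many such neighborhoods cover the slice $t=0$, and their union $Z'$ is compact and open in $Z$. By homotopy invariance, the index of the $t$-slice of $Z'$ does not depend on $t$. But it is nonzero at $t=0$ and zero at $t=1$.

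Hence $Z$ has an unbounded component. Its projection $X\subset K$ is closed, connected and unbounded, and its large points lie in $V\setminus E$. In particular $0\notin K$, and Lemma 2.1(b) applies. □

From now on, except where (1) is discussed, $G:R^n\to R^n$ is continuous and positively homogeneous of degree $\gamma>0$. The next lemma is essentially contained in [4]. Put $K_t=tK$ for $0<t\le1$ and $K_0=0^+K$.

**Lemma 2.2.** (a) *Suppose that $x^k\in K_{t_k}$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to u$. If $-w^k\in\mathcal N_{K_{t_k}}(x^k)$ and $w^k-G(x^k)=o(\|x^k\|^\gamma)$, then $u\in\mathrm{SOL}(0^+K,G)$.*

(b) *If* SOL$(0^+K,G)=\{0\}$, *then* SOL$(K,G)$ *is bounded and* $\mathrm{ind}(K,G)=\mathrm{ind}(0^+K,G)$.

(c) *If $G$ is strictly copositive on $0^+K$, then* (2) *holds with index* 1.

**Proof.** Fix $b\in K$.

(a) We have $u\in0^+K$. Also $(w^k)^Tv\ge0$ for $v\in0^+K$, and $(w^k)^T(t_kb-x^k)\ge0$. Normalizing and passing to the limit gives $G(u)^Tv\ge0\ge G(u)^Tu$.

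(b) By (a), the sets SOL$(K_t,G)$ are uniformly bounded. It therefore suffices to show that $\Pi_{K_t}(z)$ is continuous in $(t,z)$. For $t>0$ it equals $t\,\Pi_K(z/t)$. If $(t_k,z^k)\to(0,z)$, the projections are bounded because $t_kb\in K_{t_k}$, and any cluster point $p$ belongs to $0^+K$. Testing with $t_kb+v\in K_{t_k}$ gives $(z-p)^T(v-p)\le0$ for all $v\in0^+K$. Thus $p=\Pi_{K_0}(z)$.

(c) For every $t\in[0,1]$, zero is the only solution of VI$(0^+K,(1-t)G+tI)$. □

The converse needs two more lemmas and the following selection principle.

**(S)** Let $X$ be a metric space, and let $\Omega\subset X\times R^k$ be open with nonempty convex sections over $X$. Suppose that $A\times\{w_0\}\subset\Omega$, where $A\subset X$ is closed and possibly empty. Then $\Omega$ contains the graph of a continuous map equal to $w_0$ on $A$.

To obtain (S), glue constant maps by a partition of unity subordinate to the sets $\{x:(x,w_0)\in\Omega\}$ and $\{x\notin A:(x,w)\in\Omega\}$, $w\in R^k$.

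**Lemma 2.3.** *Let $0\notin K$, let $E\subset K$ be closed, and let $R>0$. Let $g:K\to R^n$ and $y:K\to K$ be continuous, with $y$ free of fixed points. Suppose that*

$$g(x)^T(y(x)-x)<0\quad\text{whenever }\|x\|\ge R\text{ and either }x\in E\text{ or }y(x)\text{ is a multiple of }x.\tag{5}$$

*Then there is a continuous $f$ with* SOL$(K,f)=\emptyset$ *such that $x^Tf(x)=x^Tg(x)$ for $\|x\|\ge R$, and $f=g$ on $E\cap\{\|x\|\ge R\}$.*

**Proof.** The symmetric matrix $Q_x=I-xx^T/\max\{\|x\|,R\}^2$ is invertible for $\|x\|<R$. For $\|x\|\ge R$ it is the orthogonal projection onto $x^\perp$. Let

$$\Omega=\{(x,w):(g(x)+Q_xw)^T(y(x)-x)<0\}.$$

The section over $x$ is an open half-space if $Q_x(y(x)-x)\ne0$. Otherwise it is $R^n$, by (5). Apply (S) with $A=E\cap\{\|x\|\ge R\}$ and $w_0=0$, and put $f(x)=g(x)+Q_xw(x)$. Then $f(x)^T(y(x)-x)<0$ throughout $K$, so there is no solution. □

We use Hopf's extension theorem [7, Chapter 5] in the following form. Let $M\subset R^k$, $k\ge2$, be a convex body or a closed ball with finitely many disjoint round holes. A continuous nowhere zero vector field on $\partial M$ of total degree zero extends to a continuous nowhere zero field on $M$.

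**Lemma 2.4.** *Let $\dim K\ge2$, and let $y:K\to K$ be continuous, with bounded fixed point set and $i(y)=0$. Then $y$ agrees outside a bounded set with a continuous self-map of $K$ that has no fixed point.*

**Proof.** Work in the affine hull of $K$. Take $b\in\operatorname{ri}K$ and a closed ball $B$ about $b$ whose interior contains all fixed points. Put $M=K\cap B$. Let $\beta:K\to[0,1]$ be continuous, with bounded support, and equal to 1 on $M$.

Replace $y$ by $(1-\varepsilon\beta)y+\varepsilon\beta b$. For small $\varepsilon>0$ this deformation creates no fixed point outside $\operatorname{int}B$, so the index remains zero. Now $y(M)\subset\operatorname{ri}K$, so all fixed points are interior to $M$.

By Hopf's theorem, the restriction of $y-I$ to $\partial M$ extends to a nowhere zero field $\zeta$ on $M$. Redefine $y(x)=\Pi_K(x+\zeta(x))$ on $M$. This leaves $y$ unchanged on $\partial M$. There is no fixed point in the interior of $M$, where the normal cone of $K$ is $\{0\}$. □

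We come to the main result.

**Theorem 2.2.** *Let $G$ satisfy* (2). *Let $E\subset K$ be closed, possibly empty, with $x^TG(x)>0$ for large $x\in K\setminus E$. Call a continuous map $f:K\to R^n$ admissible if*

$$f(x)-G(x)=o(\|x\|^\gamma)\ \text{ as }\|x\|\to\infty\text{ in }E,\qquad x^Tf(x)\ge0\ \text{ for large }x\in K\setminus E,$$

*and strictly admissible if the last inequality is strict.*

(a) *If $V\setminus E$ contains no escape path, then* VI$(K,f)$ *has a solution for every admissible $f$.*

(b) *Suppose that $G$ is strictly copositive on $0^+K$ or that $\dim\operatorname{span}K\ge3$. If $V\setminus E$ contains an escape path, then* VI$(K,f)$ *has no solution for some strictly admissible $f$. One can arrange that $f(x)=G(x)$ for large $x\in E$ and $x^Tf(x)=x^TG(x)$ for large $x\in K$.*

(c) SOL$(K,f)$ *is compact for every strictly admissible $f$ if and only if $V\setminus E$ is bounded.*

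**Proof.** (a) Let $x$ solve VI$(K,(1-t)G+tf)$ with $0\le t<1$, and put $w=(1-t)G(x)+tf(x)$. By (2) and Lemma 2.2(a), the points of this kind that lie in $E$ form a bounded set. Every large such $x$ therefore lies outside $E$ and satisfies $x^Tw>0$. By (3), it belongs to $V\setminus E$. Lemma 2.2(b) and Theorem 2.1 with $g=G$ now give a solution.

(b) Here $0\notin K$. By Lemma 2.3, it suffices to construct a continuous $y:K\to K$ without fixed points that satisfies (5) for $g=G$ and some $R$.

*Case 1: $G$ is strictly copositive on $0^+K$.* Let $p$ be an escape path in $V\setminus E$, with image $\Gamma$. Choose a continuous $\sigma:[0,\infty)\to[0,\infty)$ with $\|p(\sigma(r))\|>r$ for all $r$. Choose a continuous $\beta:K\to[0,1]$ equal to 1 on $\Gamma$ and to 0 on $E$. Put

$$y(x)=p\big(\beta(x)\sigma(\|x\|)\big).\tag{6}$$

A fixed point would lie in $\Gamma$, where $\|y(x)\|>\|x\|$. So there is none, and (4) gives $y(x)\notin[1,\infty)x$ for all $x\in K$.

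Strict copositivity and homogeneity imply that $x^TG(x)>0$ and $G(x)^T(p(0)-x)<0$ for large $x\in K$. The first inequality gives (5) when $y(x)=\lambda x$, since then $\lambda<1$. The second gives (5) on $E$, where $y=p(0)$.

*Case 2: $\dim L\ge3$.* Put $d=\mathrm{ind}(K,G)$. We use the escape path to create a single new fixed point of index $-d$, and then apply Lemma 2.4.

*Step 1: an initial self-map.* Choose $R$ so that SOL$(K,G)\subset\{\|x\|<R\}$ and $x^TG(x)>0$ on

$$W=\{x\in K\setminus E:\|x\|>R\}.$$

The map $y_0(x)=\Pi_K(x-G(x))$ satisfies $G(x)^T(y_0(x)-x)\le-\|y_0(x)-x\|^2$. Fix $b\in\operatorname{ri}K$. By (S) there is a continuous $\eta:K\to(0,1)$ for which $y_1=(1-\eta)y_0+\eta b$ satisfies

$$G(x)^T(y_1(x)-x)<0\quad\text{for }\|x\|\ge R.\tag{7}$$

Then $y_1(K)\subset\operatorname{ri}K$, and the linear homotopy from $y_0$ gives $i(y_1)=d$. Moreover,

$$y_1(x)\notin[1,\infty)x\quad\text{for }x\in W.\tag{8}$$

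Put $\psi=\pi\circ y_1:K\to D$ and consider the field $\xi_0(u)=u-\psi(\varphi(u))$ on $D$. It has no zero in $D_W=\{u\in D:\varphi(u)\in W\}$. Indeed, at such a zero $y_1(x)$ would be a positive multiple of the visible point $x=\varphi(u)$. The factor would be at least 1, contrary to (8).

*Step 2: creating one zero.* By Lemma 2.1(b), there is an escape path $p$ in $V\cap C\cap W$. Choose a relatively open $U\subset K$ that contains its image and satisfies $\overline U\subset C\cap W$. For $j\ge1$, let $O_j$ be the component containing $\pi(p([j-1,j]))$ of the open set

$$\{u\in D:\ \varphi(u)\in U,\ \operatorname{dist}(\varphi(u),p([j-1,j]))<1\}.$$

Consecutive sets $O_j$ intersect. Each bounded set meets only finitely many of the sets $\varphi(O_j)$, so $\{O_j\}$ is locally finite in $D$.

Take a closed ball $S_0\subset O_1$. On two small disjoint balls inside it, prescribe fields with single zeros $u_0,u_1$ of local degrees $-d,d$. This is possible because $\dim D\ge2$. Since $\xi_0$ has degree zero on $\partial S_0$, Hopf's theorem extends these fields to a field $\xi_1$ that equals $\xi_0$ outside $S_0$ and has no other zero in $S_0$.

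For $j\ge1$ choose $u_{j+1}\in(O_j\cap O_{j+1})\setminus\{u_0\}$. The open set $O_j\setminus\{u_0\}$ is connected. Hence there is a homeomorphism $H_j$ of $D$ that sends $u_{j+1}$ to $u_j$ and is the identity outside a compact set $S_j\subset O_j\setminus\{u_0\}$. Put $\xi_{j+1}=\xi_j\circ H_j$. By induction, the zeros of $\xi_j$ in $D_W$ are $u_0$ and $u_j$.

By local finiteness, $\{\xi_j\}$ is eventually constant near each point. Its limit $\xi$ is therefore continuous, and its only zero in $D_W$ is $u_0$, of local degree $-d$. Also $\xi=\xi_0$ outside $S=\bigcup_{j\ge0}S_j$, and $\varphi(S)$ is a closed set contained in $U$.

By (S) there is a continuous $\kappa:D\to(0,\infty)$, equal to 1 wherever $\xi=\xi_0$, such that

$$T(u)=u-\kappa(u)\xi(u)\in D\quad\text{for all }u\in D.$$

Thus $T=\psi\circ\varphi$ outside $S$. The only fixed point of $T$ in $D_W$ is $u_0$, and its index is $-d$.

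*Step 3: returning to $K$.* Choose continuous $\beta,s:K\to[0,1]$ with $\beta=1$ on $\varphi(S)$, $\beta=0$ off $U$, $s=1$ on $\overline U$, and $s=0$ off $W$. Define

$$\psi'=(1-\beta)\psi+\beta\,T\circ\pi,\qquad y=(1-s)y_1+s\,\varphi\circ\psi'.$$

Because $\overline U\subset C$, these are well-defined continuous maps $K\to D$ and $K\to K$. Checking separately on $S$ and off $S$ shows that $\psi'\circ\varphi=T$ on $D$.

If $x\in W\setminus U$, then $\varphi(\psi'(x))=\varphi(y_1(x))$. Hence $y(x)=\theta y_1(x)$ with $0<\theta\le1$, and (8) gives $y(x)\notin[1,\infty)x$.

If $x\in U$, then $y(x)=\varphi(\psi'(x))\in V$. By (4), the relation $y(x)\in[1,\infty)x$ forces $x=\varphi(u)$ with $u=\psi'(x)=T(u)$, that is, $x=\varphi(u_0)$. Therefore

$$y(x)\notin[1,\infty)x\quad\text{for }x\in W\setminus\{\varphi(u_0)\}.\tag{9}$$

The point $\varphi(u_0)$ is fixed by $y$, and $y=\varphi\circ\psi'$ near it. By commutativity its index equals that of $T$ at $u_0$, namely $-d$. All other fixed points lie in $\{\|x\|<R\}$, where $y=y_1$. They contribute $d$, so $i(y)=0$.

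Lemma 2.4 removes all fixed points by a change on a bounded set. Since $y=y_1$ on $E$ before this change, (7) and (9) give (5) for a larger $R$. This proves (b).

(c) If $f$ is strictly admissible, the argument in (a) also applies at $t=1$. Thus all large solutions lie in $V\setminus E$. Solution sets are closed, so boundedness of $V\setminus E$ gives compactness.

Conversely, let $V\setminus E$ be unbounded. For $x\in V\setminus E$ and $0<t<1$, put $z=\Pi_K(tx)$ and $v=z-tx\ne0$. Then $-v\in\mathcal N_K(z)$ and

$$v^Tx\ge v^Tz=t\,v^Tx+\|v\|^2.$$

This gives first $v^Tx>0$ and then $v^Tz>0$. As $t\to1$ we have $z\to x$.

We thus obtain distinct points $z^k\in K\setminus E$ with $\|z^k\|\to\infty$, and vectors $v^k\in-\mathcal N_K(z^k)$, which we scale so that $(z^k)^Tv^k=(z^k)^TG(z^k)>0$. By Tietze's theorem there is a continuous $w$ with $w=0$ on $E$ and $w(z^k)=v^k-G(z^k)$. The map

$$f(x)=G(x)+\big(I-xx^T/\|x\|^2\big)w(x)$$

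is strictly admissible, and every $z^k$ solves VI$(K,f)$. □

**Remark 2.1.** With $E=K$, parts (a) and (c) give the theorem of Gowda and Sossa quoted in Section 1. They also give [15, Theorem 2.2], for two reasons.

First, $|u^TG(u)|$ lies in the interval $[\mu^*_{\inf},\mu^*_{\sup}]$ of that theorem for every unit vector $u\in0^+K$. Its hypothesis on this interval is therefore equivalent to strict copositivity on $0^+K$.

Second, suppose that a continuous $G$, not identically zero on Cone$(K)$, satisfies $G(\lambda x)=c(\lambda)G(x)$ there for $\lambda\ge\lambda_0$, with $c(\lambda)\to\infty$. Then $c$ is continuous and multiplicative for large arguments, so $c(\lambda)=\lambda^\gamma$ with $\gamma>0$. Comparing two expressions for $G(\lambda tx)$ gives $G(tx)=t^\gamma G(x)$ for all $t>0$. Such a map extends homogeneously to $R^n$.

When $G$ is strictly copositive on $0^+K$, every closed $E\subset K$ is allowed in Theorem 2.2. The empty set yields the answer to Zhao's question.

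**Corollary 2.1.** *The following properties of $K$ are equivalent.*

(i) *$V$ contains no escape path.*

(ii) VI$(K,f)$ *is solvable for every continuous $f$ with $x^Tf(x)\ge0$ for large $x\in K$.*

(iii) VI$(K,f)$ *is solvable for every continuous $f:R^n\to R^n$ such that $f-f(0)$ is strictly copositive on $0^+K$ and satisfies* (1).

*Moreover, all the problems in* (iii) *have nonempty compact solution sets if and only if $V$ is bounded.*

**Proof.** Theorem 2.2(a) with $G=I$ and $E=\emptyset$ shows that (i) implies (ii).

Let $f$ be as in (iii), and write $x=ru$ with $\|u\|=1$. There is $\delta>0$ such that $u^T(f(u)-f(0))\ge\delta$ for large $x\in K$. By (1),

$$x^Tf(x)\ge r\big(c(r)\delta-\|f(0)\|\big)>0\quad\text{for large }x\in K.$$

Thus (ii) implies (iii). If $V$ is bounded, Theorem 2.2(c) also gives compactness.

Suppose that $V$ contains an escape path. Apply Lemma 2.3 to the map (6), with $g=I$, $E=\emptyset$ and $R=\|a\|$. We obtain an unsolvable problem with $f=I+h$ and $x^Th(x)=0$ on all of $K$. Extend $h$ continuously to $R^n$ so that it vanishes near 0, and take its component orthogonal to $x$. Then $f(0)=0$ and $x^Tf(x)=\|x\|^2$ everywhere. So $f$ meets the hypotheses in (iii) with $c(\lambda)=\lambda$, and (iii) fails.

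If $V$ is unbounded, apply the same extension to the map constructed in Theorem 2.2(c). This gives a problem as in (iii) with an unbounded solution set. □

Theorem 2.1 also applies when the recession problem has nonzero solutions.

**Theorem 2.3.** *Let $f$ be continuous with $f-G=o(\|x\|^\gamma)$ on $K$. Suppose that some $q\in R^n$ satisfies $x^Tf(x)\ge q^Tx$ on $K$ and $q^Tu>0$ for all nonzero $u\in\mathrm{SOL}(0^+K,G)$. Suppose also that, for some $\hat x\in K$, the function $\hat x^Tf$ is bounded above on a closed set $E\subset K$ such that $V\setminus E$ contains no escape path. Then* VI$(K,f)$ *has a solution.*

**Proof.** We verify the hypothesis of Theorem 2.1 for $g=I$. If it fails, there are $t_k\in[0,1)$ and points $x^k\in K$ outside $V\setminus E$ such that $\|x^k\|\to\infty$, $x^k/\|x^k\|\to u$ and

$$w^k=(1-t_k)x^k+t_kf(x^k)\in-\mathcal N_K(x^k).$$

If $x^k\notin V$, then $(x^k)^Tw^k\le0$ by (3). If $x^k\in E$, we use $(x^k)^Tw^k\le\hat x^Tw^k$. In both cases, for a constant $M\ge0$,

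$$(1-t_k)\|x^k\|\big(\|x^k\|-\|\hat x\|\big)+t_k\,q^Tx^k\le M.$$

It follows that $(1-t_k)x^k$ is bounded, $t_k\to1$ and $q^Tu\le0$. Hence $w^k-G(x^k)=o(\|x^k\|^\gamma)$. By Lemma 2.2(a), $u\in\mathrm{SOL}(0^+K,G)$, a contradiction. □

For polynomial maps with $0\in K$ and $E=\emptyset$, this is the existence assertion of [6, Theorem 4.1]. The case $E=K$ is a copositivity theorem of the kind proved in [11]. Theorem 2.3 needs neither $0\in K$ nor a bound on $\hat x^Tf$ when $V$ has no escape path.

## 3. Polynomial maps and the shape of the visible part

For semialgebraic sets, the criterion of Corollary 2.1 reduces to boundedness, and restricting to polynomial maps does not weaken it.

**Theorem 3.1.** *If $K$ is semialgebraic, the following are equivalent.*

(i) *$V$ is bounded.*

(ii) *$V$ contains no escape path.*

(iii) VI$(K,f)$ *is solvable for every polynomial map $f$ with $x^Tf(x)\equiv\|x\|^2$.*

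**Proof.** Clearly (i) implies (ii), and (ii) implies (iii) by Corollary 2.1.

Suppose that $V$ is unbounded. By Lemma 2.1(a), $V\cap C$ is dense in $V$. The set $A=\{x\in C:\rho(x)<1\}$ is semialgebraic and open in $L$. It is unbounded because it contains $\frac12(V\cap C)$.

By curve selection and Puiseux expansion [1], $A$ contains a semialgebraic curve $z(t)$ with $\|z(t)\|\to\infty$ that is given, for large $t$, by a convergent Laurent series in $1/t$ with coefficients in $L$. The positive semialgebraic function $\operatorname{dist}(z(t),L\setminus A)$ eventually exceeds $t^{-k}$ for some integer $k\ge0$. Delete the terms with exponent below $-k$. The resulting Laurent polynomial $\tilde z$ satisfies $\tilde z(t)\in A$ and $\|\tilde z(t)\|\ge\delta t$ for some $\delta>0$ and all large $t$.

For a large constant $M$ put

$$\tau(x)=M(1+\|x\|^2),\qquad r(x)=\tau(x)^k\,\tilde z(\tau(x)),\qquad y(x)=\varphi(r(x)).$$

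Then $r$ is polynomial, $y:K\to V$ is continuous and semialgebraic, and

$$\|y(x)\|>\|\tilde z(\tau(x))\|>\|x\|.$$

By (4) and the positivity of $a^Tx$ on $K$, the vectors $x$ and $r(x)$ are linearly independent for every $x\in K$. The polynomial map $h(x)=(x^Tr(x))x-\|x\|^2r(x)$ is orthogonal to $x$, and on $K$

$$h(x)^T(y(x)-x)=-\frac{\|x\|^2\|r(x)\|^2-(x^Tr(x))^2}{\rho(r(x))}<0.$$

A continuous semialgebraic function on a closed semialgebraic set has polynomial growth [1, Proposition 2.6.2]. Hence, for some integer $N$,

$$\frac{x^T(y(x)-x)}{|h(x)^T(y(x)-x)|}<N(1+\|x\|^2)^N\quad\text{on }K.$$

The polynomial map $f(x)=x+N(1+\|x\|^2)^Nh(x)$ satisfies $x^Tf(x)\equiv\|x\|^2$, and $f(x)^T(y(x)-x)<0$ on $K$. So (iii) fails. □

For a polyhedron $K=\{x:a_i^Tx\ge b_i,\ i=1,\dots,m\}$, the set $V$ is the union of the faces $\{x\in K:a_i^Tx=b_i\}$ with $b_i>0$. Thus $0\in K$ can be dropped from [15, Theorem 2.3] exactly when all these faces are bounded. This can be checked by linear programming.

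**Example 3.1.** Let $K=\{x\in R^2:x_2\ge1\}$ and $f(x)=x+(1+x_1)(-x_2,x_1)^T$. Since $x^Tf(x)=\|x\|^2$, the map satisfies the hypotheses in Corollary 2.1(iii) and has no zero in $K$. On the boundary $f_1=-1$, so there is no solution. Hence the hypothesis $0\in K$ cannot simply be deleted.

**Example 3.2.** Let $K=\{x\in R^2_+:x_1+x_2\ge1\}$ and

$$f(x)=x+q+(x_1^2-x_2^2)(-x_2,x_1)^T.$$

Here $V$ is a segment, so SOL$(K,f)$ is nonempty and compact for every $q$ by Corollary 2.1.

Theorems 2.2 and 2.3 of [15] do not apply, since $f-f(0)$ is not homogeneous and $0\notin K$. Condition (2) fails for the leading term, which vanishes at $(1,1)$. Finally, $f(s,0)=(s,s^3)^T+q$ and $f(0,s)=(s^3,s)^T+q$. For each $\hat x\in K$, therefore, $(x-\hat x)^Tf(x)\to-\infty$ along one of the axes. So the coercivity condition quoted in Section 1 fails at every feasible reference point.

**Example 3.3.** Without semialgebraicity, conditions (i) and (ii) of Theorem 3.1 differ. For $k\ge2$ put $e_k=(\cos2^{-k},\sin2^{-k})$ and $\delta_k=\cos2^{-k-2}$. The caps

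$$\Sigma_k=\{u\in R^2:\|u\|\le1,\ e_k^Tu>\delta_k\}$$

are pairwise disjoint and relatively open in the unit disc. On the disc, the affine function

$$\ell_k(u)=1-\Big(1-\frac1k\Big)\frac{e_k^Tu-\delta_k}{1-\delta_k}$$

has minimum $1/k$, attained at $e_k$, and is less than 1 exactly on $\Sigma_k$. Let

$$K=\{(su,s)\in R^3:\ \|u\|\le1,\ s\ge1,\ s\,\ell_k(u)\ge1\text{ for all }k\ge2\}.$$

This is the intersection of a circular cone with closed half-spaces. The visible point in direction $(u,1)$ has height $1/\ell_k(u)$ if $u\in\Sigma_k$, and height 1 if $u$ lies in no cap.

Thus $V$ contains the points $(ke_k,k)$ and is unbounded. A path in $V$ that stays above height 1 remains over a single cap, so it is bounded. Hence $V$ has no escape path. Every problem in Corollary 2.1(iii) is solvable on this set, although some of them have unbounded solution sets.

**Example 3.4.** The restriction in Theorem 2.2(b) cannot be omitted. Identify $R^2$ with the complex plane, write $\theta=\arg z$, and take

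$$K=\{\operatorname{Im}z\ge1\},\qquad G(z)=z^5,\qquad E=\{z\in K:\pi/10\le\theta\le9\pi/10\}.$$

The recession problem has only the zero solution. Its index is 3: adding a constant does not change the index, and VI$(0^+K,z^5-\mathrm i)$ has exactly three solutions, each of index 1. The inner product of $z$ and $G(z)$ is $|z|^6\cos4\theta$, which is positive off $E$. The set $V\setminus E$ consists of two half-lines.

Nevertheless, every admissible $f$ has a solution. Otherwise $f$ has no zero, and so it has a continuous argument $\alpha$ on $K$. On the boundary line, $\alpha$ avoids $\pi/2$ modulo $2\pi$, so any two of its values there differ by less than $2\pi$. On a large arc $K\cap\{|z|=r\}$ we have $\cos(\alpha-\theta)\ge0$ off $E$, and $\alpha-\theta=4\theta+o(1)$ modulo $2\pi$ on $E$. Thus $\alpha$ increases by at least $3\pi$ between the ends of the arc, a contradiction.

Two questions remain. What is the exact criterion when $K$ spans a plane and $G$ is not strictly copositive on $0^+K$? Does Corollary 2.1 extend to compact perturbations of the identity in Hilbert space?
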